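# On Lossless Expansion and Efficient Decoding of the Kautz–Singleton Construction with Explicit Evaluation Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider non-adaptive group testing of $N$ items with the Kautz–Singleton matrix, whose columns are the codewords of a Reed–Solomon code. The minimum distance of the code yields worst-case guarantees and a fast decoder for $d$ defectives only when the number of tests is at least quadratic in $d$. We pass this barrier with explicit evaluation points in suitable extension fields. For every fixed $\epsilon>0$, we obtain a Kautz–Singleton matrix with $t=d^{1+\epsilon}\,\mathrm{polylog}\,N$ rows that is a lossless expander for all sets of at most $d$ columns. The underlying code has length only $d^{\epsilon}\,\mathrm{polylog}\,N$, yet it can be list recovered from arbitrary lists of size $d$ in deterministic polynomial time. With noiseless tests, the cover decoder therefore runs in time $\mathrm{poly}(t)$. It returns at most $\delta d$ false positives on every set of at most $d$ defectives, for any fixed $\delta>0$, and it is exact on a uniformly random set with probability at least $1-1/N$. A second choice of points, for which we do not prove lossless expansion, reduces the length to $\mathrm{polylog}\,N$. Neither construction reaches the order-optimal $O(d\log N)$ tests.

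## I. Introduction

In group testing, a population of $N$ items contains at most $d$ defective ones, and a test reports whether a chosen pool contains a defective. The aim is to find the defectives with few tests and little computation. The problem goes back to Dorfman [1], and its theory and applications are surveyed in [2].

### A. The Kautz–Singleton construction and the quadratic barrier

A non-adaptive strategy is a $t\times N$ binary matrix whose rows are the pools. Kautz and Singleton [3] build such a matrix from a Reed–Solomon (RS) code. It identifies every defective set with $O(d^2\log_d^2N)$ tests. Quadratic growth in $d$ is unavoidable for this guarantee until individual testing takes over [4].

Inan, Kairouz, Wootters and Özgür [5] showed that a much shorter RS code suffices for a random defective set. For $d=\Omega(\log^2N)$, their parameters give $O(d\log N)$ tests. Tran and Scarlett [6] recently improved the constant. Two features of the classical matrix are missing from these results.

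The first is fast decoding. Decoding the matrix means list recovering the code from lists of size $d$. For length $n$ and dimension $k$, the Guruswami–Sudan algorithm [7] does so when $n>d(k-1)$, which forces $t>d^2$. The short code in [5] is instead decoded by inspecting all $N$ items, and the fast decoder given there uses a different matrix.

The second is a guarantee for every defective set. Allowing a few false positives removes the quadratic lower bound, and lossless expanders achieve this relaxed goal. The distance of an RS code, however, certifies lossless expansion only for sets of size $O(n/k)$. The known explicit algebraic expanders use Parvaresh–Vardy codes [8] or multiplicity codes [9] instead.

Neither feature can be expected from an arbitrary RS code. If the evaluation points lie in a subfield of size $p$, then $p$ columns cover $p^k$ columns. For full-length codes, deciding whether a given vector covers any column is NP-complete [10], [11]. We ask whether both features can be restored by choosing the evaluation points well.

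### B. Our contributions

We show that they can, over fields of size $p^s$ with a sufficiently large prime $p$. The matrix remains the plain Kautz–Singleton matrix, and the guarantees hold for the code of all polynomials of degree less than $k$.

Our main result, Theorem 1, gives explicit RS codes over $\mathbb F_q$ of length $n=q^{2/m}$ in which every set of at most $q/n^2$ codewords expands losslessly. Here $m\ge5$ is any fixed integer, $q=p^{m^2}$, and $p$ is at least a suitable power of $k$. Theorem 2 list recovers these codes in polynomial time from lists of size up to $q/n^2$. To our knowledge, these are the first explicit RS codes that expand losslessly, or are efficiently list recoverable, for sizes that exceed the block length and are polynomially related to the field size.

Theorem 3 gives the consequences for noiseless group testing with $t=d^{1+\epsilon}\,\mathrm{polylog}\,N$ tests. Decoding takes time $\mathrm{poly}(t)$, every defective set is recovered up to a small fraction of false positives, and a random set is recovered exactly with high probability. Over the reals, the same matrix is a row submatrix of DeVore's compressed sensing matrix [12], and it recovers all $d$-sparse vectors by basis pursuit.

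Theorems 4 and 5 use a second evaluation set, with a weaker bound on the output list in place of lossless expansion. They give efficient recovery of random defectives with polylogarithmic column weight, or with $d\cdot2^{O(\sqrt{\log d\,\log\log N})}\,\mathrm{polylog}\,N$ tests.

These results concern RS codes and the Kautz–Singleton matrix. They do not improve the best parameters known for unrestricted expanders or test designs.

### C. Outline

Section II fixes the model. Section III presents the evaluation points and the expansion theorem, and Section IV treats decoding. Section V discusses related work, and Section VI lists open problems. All proofs are in the appendix.

## II. System Model and Basic Definitions

Let $M$ be a $t\times N$ binary matrix. For a set $A$ of columns, let $\Gamma(A)$ be the set of rows in which some column of $A$ has a one. Tests are noiseless, so a defective set $S$ produces the indicator vector $Y$ of $\Gamma(S)$. Logarithms are to base 2.

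A vector $Y$ *covers* a column if it has a one wherever the column does. The *cover decoder* returns all covered columns, so its output contains $S$. We write $P_e$ for the probability that the output differs from $S$ when $S$ is a uniformly random set of size $d$. As in [5], a matrix is *strongly explicit* if each column can be computed in time $\mathrm{poly}(t)$.

### A. Lossless expansion

**Definition 1.** A matrix with $n$ ones in each column is a *$(K,\eta)$-expander* if $|\Gamma(A)|\ge(1-\eta)n|A|$ for every set $A$ of at most $K$ columns.

The expansion is called *lossless* when $\eta$ is small, because $n|A|$ is the largest possible value of $|\Gamma(A)|$.

### B. Kautz–Singleton construction

Let $\mathcal P$ be the set of polynomials in $\mathbb F_q[X]$ of degree less than $k$, and let $\Psi\subseteq\mathbb F_q$ consist of $n\ge k$ evaluation points. The Kautz–Singleton matrix has a column for each $f\in\mathcal P$ and a row for each $(\alpha,y)\in\Psi\times\mathbb F_q$. The entry is one exactly when $f(\alpha)=y$. Thus $t=nq$, and

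$$|\Gamma(A)|=\sum_{\alpha\in\Psi}\big|\{f(\alpha):f\in A\}\big|.$$

A vector $Y$ specifies a list $\{y:Y_{\alpha,y}=1\}$ at each $\alpha$. Finding the polynomials that pass through many of these lists is the *list recovery* problem.

For $N<q^k$ items we keep the first $N$ columns, in an order in which polynomials that differ by a constant are consecutive. Each test then contains at most $\lceil N/q\rceil$ items.

## III. Lossless Expansion of the Kautz–Singleton Construction

Fix integers $m\ge5$ and $k\ge2$ and a prime $p$. Put

$$s=m^2,\qquad c=2m,\qquad q=p^s,\qquad B=(sk)^2.$$

Let $\theta_1,\dots,\theta_s$ be any basis of $\mathbb F_q$ over $\mathbb F_p$, and define

$$\phi(U_1,\dots,U_c)=\sum_{b=1}^{c}\theta_bU_b+\sum_{j=c+1}^{s}\theta_j\Big(U_1^{B^{2j}}+\sum_{b=1}^{c}U_b^{B^{2j-1}}\Big),\qquad \Psi=\phi(\mathbb F_p^c).\tag{1}$$

The first $c$ coordinates of $\phi(u)$ are $u$ itself, so $n=p^{c}=q^{2/m}$.

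**Theorem 1.** *Suppose that $\eta:=(sk)^{7s}p^{-1/m}<1$. Then the Kautz–Singleton matrix with all $q^k$ columns and the evaluation points (1) is a $(K,\eta)$-expander for*

$$K=q/n^2=q^{1-4/m}.$$

The proof is in Appendix A. The matrix has $t=K^{1+6/(m-4)}$ rows, and this exponent tends to one as $m$ grows. For $k=2$, the theorem gives $q^{2/m}$ explicit directions in the plane $\mathbb F_q^2$ such that every set of at most $q^{1-4/m}$ points projects almost injectively along most of them.

We describe the idea. For a polynomial $F$ over $\mathbb F_q$, let $\sigma F$ be obtained by raising its coefficients to the $p$th power. For a polynomial $R$ in $r\le s$ variables, write

$$R\langle F\rangle=R(F,\sigma F,\dots,\sigma^{r-1}F).\tag{2}$$

In particular, $R\langle y\rangle=R(y,y^p,\dots,y^{p^{r-1}})$ for $y\in\mathbb F_q$. If $u$ has coordinates in $\mathbb F_p$, then $R\langle F\rangle(u)=R\langle F(u)\rangle$.

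One symbol $f(\phi(u))$ therefore reveals the values of $r$ low-degree polynomials at $u$. Interpolation in $r$ variables gives an identity $R\langle f\circ\phi\rangle=0$ for all $f$ in a given set $A$.

Now fix $f$, and consider the other solutions that agree with $f$ at $\phi(u)$. If such a collision is isolated as $u$ moves along a line, Bézout's theorem counts it, and the total is small. A collision that can move in every direction forces an alignment between the tangent space of $\Psi$ and the solutions of the linearized identity. The exponents in (1) are chosen to make this alignment rare.

## IV. Decoding

The identity $R\langle f\circ\phi\rangle=0$ also leads to a decoder. At a typical point, the first two Taylor coefficients of a solution determine all the others. Algorithm 1 tries every possibility for these two.

> **Algorithm 1.** *Input:* a vector $Y$ with at most $nK$ ones.
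>
> 1. Let $T$ be the set of symbols $y$ with $Y_{\alpha,y}=1$ for some $\alpha$. Find a nonzero polynomial $R_0$ over $\mathbb F_q$, in $r=s-m$ variables and of degree at most $D=\lceil rp^{1-1/m}\rceil$, with $R_0\langle y\rangle=0$ for all $y\in T$.
> 2. While $R_i$ is not constant, let $R_{i+1}$ be a nonzero first partial derivative of $R_i$.
> 3. For every $i$, every $u\in\mathbb F_p^c$ and all $\gamma_0,\gamma_1\in\mathbb F_q$, build a candidate $f=\sum_{j<k}\gamma_j(X-\phi(u))^j$. For $j=2,\dots,k-1$, choose $\gamma_j$ so that the Taylor expansion of $R_i\langle f\circ\phi\rangle$ at $u$ has no terms of degree $j$. Abandon the candidate unless there is exactly one choice.
> 4. Return the candidates that have more than $\eta n$ positive tests.

**Theorem 2.** *In the setting of Theorem 1, let $Y$ have at most $\ell n$ ones, where $\ell\le K$. Algorithm 1 finds all $f\in\mathcal P$ with more than $\eta n$ positive tests. It runs in deterministic time $t^{O(1)}$, with an exponent independent of all parameters. If $\eta<\rho\le1$ and $\ell<(\rho-\eta)K$, then at most $\ell/(\rho-\eta)$ polynomials have at least $\rho n$ positive tests.*

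The proof is in Appendix B. Choosing the parameters in terms of $d$ and $N$ gives the following result, proved in Appendix C.

**Theorem 3.** *For every $\epsilon\in(0,1]$ there is a constant $C$ such that the following holds for all $N\ge4$, $1\le d\le N$ and $\delta\in(0,1]$. There is a strongly explicit Kautz–Singleton matrix $M$ with $N$ columns,*

$$n\le d^{\epsilon}(\delta^{-1}\log N)^{C}\qquad\text{and}\qquad t\le d^{1+\epsilon}(\delta^{-1}\log N)^{C},$$

*that is a $(2d,\delta/10)$-expander and has these properties.*

1. *For every $S$ with $|S|\le d$, the cover decoder can be run in deterministic time $t^{O(1)}$, and it returns at most $\delta|S|$ false positives.*
2. *For a uniformly random $S$ of size $d$, we have $P_e\le1/N$.*
3. *For every $x\in\mathbb R^N$, every minimizer $\hat x$ of $\|\hat x\|_1$ subject to $M\hat x=Mx$ satisfies $\|\hat x-x\|_1\le4\|x-x'\|_1$ for all $d$-sparse $x'$.*

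Much shorter codes are possible if we ask only for efficient decoding. The next theorem takes its evaluation points from a single curve.

**Theorem 4.** *Let $p$ be a prime, and let $s\ge1$, $k\ge2$ and $h$ be integers with $2\le h\le p/(sk)^2$. Put $q=p^s$. In deterministic time $p^{O(1)}$ one can construct $\Psi\subseteq\mathbb F_q$, with $p/(sk)\le n\le p$, such that every $Y$ with fewer than $h^s$ ones covers fewer than $q$ of the $q^k$ columns. These columns can be found in deterministic time $q^{O(1)}$.*

**Theorem 5.** *Let $N\ge4$ and $1\le d\le N$. For each of the following two bounds there is a strongly explicit Kautz–Singleton matrix with $N$ columns that meets it, has $P_e\le1/N$, and admits cover decoding in deterministic time $t^{O(1)}$ whenever $|S|\le d$:*

1. *$t\le d\cdot2^{O(\sqrt{\log d\,\log\log N})}(\log N)^{O(1)}$;*
2. *$n\le(\log N)^{O(1/\epsilon)}$ and $t\le d^{1+\epsilon}(\log N)^{O(1/\epsilon)}$, for any given $\epsilon\in(0,1]$.*

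These theorems are proved in Appendices D and E. Table I compares the guarantees.

| Reference | Tests | Decoding time | Guarantee | Kautz–Singleton matrix |
|---|---|---|---|---|
| [3], [7] | $O(d^2\log_d^2N)$ | $\mathrm{poly}(t)$ | every set, exact | yes |
| [5], [6] | $O(d\log N)$ | $O(tN)$ | random set | yes |
| [5] | $O(d\log N\log\log_dN)$ | $\mathrm{poly}(t)$ | random set | no |
| [8], [14] | $d^{1+\epsilon}\,\mathrm{polylog}\,N$ | $\mathrm{poly}(t)$ | every set, $\delta d$ false positives | no |
| Theorem 3 | $d^{1+\epsilon}\,\mathrm{polylog}\,N$ | $\mathrm{poly}(t)$ | every set, $\delta d$ false positives; random set | yes |
| Theorem 5 | $d\,2^{O(\sqrt{\log d\log\log N})}\,\mathrm{polylog}\,N$ | $\mathrm{poly}(t)$ | random set | yes |

*Table I. Explicit code-based designs for noiseless tests, with $\epsilon$ and $\delta$ fixed. The results of [5], [6] assume $d=\Omega(\log^2N)$.*

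## V. Related Work

Fast group testing decoders have mostly been obtained by designing the matrix around the algorithm. Cheraghchi [14] used condensers and list-recoverable codes, and Ngo, Porat and Rudra [15] gave the recursion used in [5]. Randomized splitting designs attain $O(d\log N)$ tests with near-optimal decoding time [16], [17], and noise is treated in [18]. These randomized designs use fewer tests than ours.

For RS codes, Guruswami and Rudra [19] showed that the condition of the Guruswami–Sudan algorithm cannot be substantially relaxed for all evaluation sets. Lund and Potukuchi [20] proved that random evaluation points give list recovery and expansion beyond the distance bound; see also [21]. Those arguments are probabilistic and supply no decoder. Deterministic constructions beyond the Johnson bound are studied in [22], and RS codes over suitable fields can now be list decoded up to capacity [23], [24]. We know of no way to derive from these works the expansion in Theorem 1, or a polynomial-time algorithm for lists of size $q^{1-\epsilon}$ and length $q^{\epsilon}$.

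The expanders of Guruswami, Umans and Vadhan [8] and of Kalev and Ta-Shma [9] have as few rows as Theorem 3, and their column weight is polylogarithmic. Their symbols are vectors of several evaluations. Ours are single evaluations, and the code is linear over its own alphabet.

Several of our tools come from this literature. Guruswami and Xing [25] use the conjugates of a symbol to decode RS codes evaluated on a subfield, and they pass to a subcode to control the list. The root-finding step of Theorem 4 is that of Parvaresh and Vardy [26] and Guruswami and Rudra [27]. What is new there is an evaluation set on which every codeword has the required correlation.

Lifting solutions by power series, and differentiating the interpolant to handle singular solutions, follow Kopparty [28] and [9]. For multiplicity codes, a nonsingular symbol determines the solution, and expansion follows. This fails for RS codes because the slope remains free. Lemma 6 is our replacement. It is similar in spirit to the flecnode arguments of incidence geometry [29].

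## VI. Conclusion

With explicit evaluation points over suitable extension fields, the Kautz–Singleton matrix is a lossless expander and is efficiently decodable with $d^{1+\epsilon}\,\mathrm{polylog}\,N$ rows. For approximate recovery and for fast decoding, the quadratic barrier is thus a limitation of arguing from minimum distance.

We leave three questions open. Can explicit RS codes of polylogarithmic length expand losslessly? Is there an analogue of our results over prime fields, where a symbol has no conjugates? Can a Kautz–Singleton matrix with $O(d\log N)$ rows be decoded in time $\mathrm{poly}(t)$ for random defectives when $d=N^{o(1)}$?

## Appendix

### A. Proof of Theorem 1

Put

$$r=s-m,\quad a=\deg\phi=(sk)^{4s},\quad E=csk,\quad D=\lceil rp^{1-1/m}\rceil,\quad \Delta=Dak.$$

Since $D\le sp^{1-1/m}$, we have

$$(sk)^{2s+3}\,\Delta/p\le(sk)^{6s+4}p^{-1/m}\le\eta<1.\tag{3}$$

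In particular, $k$, $B$, $D$ and $\Delta$ are all less than $p$.

Let $\mathbb K$ be an algebraic closure of $\mathbb F_q$. Write $\phi=\sum_j\theta_j\phi_j$ with $\phi_j\in\mathbb F_p[U]$. Whenever a point $u\in\mathbb F_p^c$ is under discussion, we set

$$\alpha=\phi(u),\qquad w_b=(\partial_b\phi)(u)\quad(1\le b\le c).$$

Each $w_b$ is nonzero, because its $b$th coordinate is one.

We use three standard facts.

- *Schwartz–Zippel.* A nonzero polynomial of degree at most $e$ vanishes on at most a fraction $e/p$ of $\mathbb F_p^c$.
- *Moore's determinant.* If $y_1,\dots,y_\nu$ lie in a field of characteristic $p$ and are independent over $\mathbb F_p$, then $\det(y_j^{p^l})_{0\le l<\nu,\,1\le j\le\nu}\ne0$.
- *Bézout.* For $\nu$ polynomials in $\nu$ variables over $\mathbb K$, the number of simple common zeros (those with invertible Jacobian) is at most the product of the degrees.

**Step 1: the evaluation set.** We first show that a point of $\Psi$ and its tangent space satisfy no unexpected identity of low degree.

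**Lemma 1.** *Let $P$ be a nonzero polynomial over $\mathbb K$ of degree at most $E$ in the variables $x_j$ $(1\le j\le s)$ and $w_{bj}$ $(1\le b\le c<j\le s)$. Then $P$ remains nonzero after the substitution $x_j=\phi_j$, $w_{bj}=\partial_b\phi_j$.*

*Proof.* Introduce variables $y_j$ and $y_{bj}$ for $b\le c<j$, and first substitute

$$x_b=U_b,\qquad x_j=y_j+\sum_by_{bj},\qquad w_{bj}=B^{2j-1}\big(y_{bj}+\mathbf 1[b=1]\,By_j\big)/U_b.$$

This rational change of variables is invertible, because $\sum_bU_bw_{bj}/B^{2j-1}-x_j=(B-1)y_j$ and $1<B<p$. So $(U_1\cdots U_c)^EP$ becomes a nonzero polynomial of degree at most $2E<B$ in each variable.

Now put $y_j=U_1^{B^{2j}}$ and $y_{bj}=U_b^{B^{2j-1}}$. Distinct monomials remain distinct by uniqueness of base-$B$ expansions. The two substitutions compose to the one in the statement. ∎

**Lemma 2.**

*(a) If $g_1,\dots,g_r\in\mathcal P$ are independent over $\mathbb F_p$, then $\det\big(\sigma^l(g_j\circ\phi)\big)_{0\le l<r,\,1\le j\le r}\neq0$.*

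*(b) Let $\mathcal G\subseteq\mathcal P$ be an $\mathbb F_p$-subspace of dimension at most $r$. For all but a fraction $Ea/p$ of the points $u\in\mathbb F_p^c$, the following hold:*

- *(i) The products $w_bw_{b'}$ span $\mathbb F_q$ over $\mathbb F_p$.*
- *(ii) If $g_1,\dots,g_c\in\mathcal G$ and $\gamma\in\mathbb F_q$ satisfy $g_b(\alpha)=\gamma w_b$ for all $b$, then $\gamma=0$ and $g_1=\dots=g_c=0$.*

*Proof.* By Moore's determinant, $X_l=\sum_j\theta_j^{p^l}x_j$, for $l\in\mathbb Z/s\mathbb Z$, is an invertible change of variables. Let $g_1,\dots,g_\nu\in\mathcal P$ be independent over $\mathbb F_p$, with $\nu\le s$. For every $l_0\ge0$,

$$\det\big((\sigma^lg_j)(X_l)\big)_{l_0\le l<l_0+\nu,\;1\le j\le\nu}\ne0.\tag{4}$$

Indeed, substituting $X_l=Z^{p^l}$ for these $\nu$ values of $l$ gives a power of the Moore determinant of $g_1(Z),\dots,g_\nu(Z)$. Part (a) follows from (4) and Lemma 1.

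For (b), regard the coordinates of $\alpha,w_1,\dots,w_c$ as free variables. Condition (i) says that a matrix with $s$ rows and quadratic entries has full row rank. Condition (ii) says that a matrix with $cs$ rows and entries of degree at most $k-1$ has full column rank.

When the variables take values in $\mathbb K$, these matrices express the same conditions for $\mathcal G\otimes_{\mathbb F_p}\mathbb K$ in the algebra $\mathbb F_q\otimes_{\mathbb F_p}\mathbb K$. We identify this algebra with $\mathbb K^s$, under coordinatewise multiplication, by $y\otimes1\mapsto(y^{p^l})_l$. Then $\alpha=(X_l)_l$ and $g(\alpha)=((\sigma^lg)(X_l))_l$.

We exhibit one point at which both conditions hold. Let $w_1,\dots,w_m$ be the indicator vectors of the $m$ consecutive blocks of length $m$ in $\{0,\dots,s-1\}$. Let $w_{m+1},\dots,w_{2m}$ be the indicator vectors of the residue classes modulo $m$. Their products include every unit vector, which gives (i).

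Choose $\alpha$ so that all $s$ determinants (4), formed from a basis of $\mathcal G$, are nonzero. Suppose that $g_b(\alpha)=\gamma w_b$ for all $b$. For $b\le m$, the vector $g_b(\alpha)$ vanishes on $s-m\ge\dim\mathcal G$ cyclically consecutive coordinates, so $g_b=0$. Hence $\gamma$ vanishes on every block. Thus $\gamma=0$, and then every $g_b$ is zero. This gives (ii).

The two conditions therefore hold on a dense Zariski-open set. This set contains a point at which the first $c$ $\theta$-coordinates of $w_1,\dots,w_c$ form an invertible matrix. Both conditions are preserved by invertible linear recombinations of the $w_b$, so we may take that matrix to be the identity, as it is for $\phi$.

With these coordinates fixed, the product of two suitable maximal minors is a nonzero polynomial in the variables of Lemma 1. Its degree is at most $2s+cs(k-1)\le E$. After substitution it is a nonzero polynomial in $U$ of degree at most $Ea$, and Schwartz–Zippel applies. ∎

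Taking $\gamma=0$ in (ii) shows that evaluation at $\alpha$ is injective on $\mathcal G$.

**Step 2: interpolation.** Fix $T\subseteq\mathbb F_q$ with $|T|\le nK=p^{s-2m}$. The number of monomials of degree at most $D$ in $r$ variables is

$$\binom{D+r}{r}>(D/r)^r\ge p^{(m-1)^2}>|T|.$$

So there is a nonzero $R_0$ over $\mathbb F_q$, of degree at most $D$, with $R_0\langle y\rangle=0$ for all $y\in T$. While $R_i$ is not constant, let $R_{i+1}$ be a nonzero first partial derivative of $R_i$. One exists because $D<p$, and the chain ends at a nonzero constant. Put

$$\mathcal F=\{f\in\mathcal P:R_0\langle f\circ\phi\rangle=0\}.$$

**Lemma 3.** *If $f\in\mathcal P$ takes values in $T$ at more than $\eta n$ points of $\Psi$, then $f\in\mathcal F$. For each $f\in\mathcal F$ there is a least $i$ with $(\nabla R_i)\langle f\circ\phi\rangle\ne0$, and this $i$ satisfies $R_i\langle f\circ\phi\rangle=0$.*

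*Proof.* The polynomial $R_0\langle f\circ\phi\rangle$ has degree at most $\Delta\le\eta p$, so the first claim follows from Schwartz–Zippel. If $\mathcal F$ is nonempty, then $R_0$ is not constant. The final constant of the chain is a component of the preceding gradient, so $i$ exists. If $i>0$, then $R_i$ is a component of $\nabla R_{i-1}$, and minimality gives $R_i\langle f\circ\phi\rangle=0$. ∎

We call this $i$ the *level* of $f$.

**Step 3: regular points.** For $f\in\mathcal F$ of level $i$, define the $\mathbb F_p$-linear map

$$\Lambda_f:\mathcal P\to\mathbb F_q[U],\qquad \Lambda_f(g)=\sum_{l=0}^{r-1}(\partial_lR_i)\langle f\circ\phi\rangle\cdot\sigma^l(g\circ\phi),$$

and let $\mathcal G_f$ be its kernel. The coefficients in this sum are not all zero, so Lemma 2(a) gives $\dim\mathcal G_f<r$. Call $u\in\mathbb F_p^c$ *regular for $f$* if:

- (R1) $(\nabla R_i)\langle f(\alpha)\rangle\ne0$;
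- (R2) conditions (i) and (ii) hold at $u$ for $\mathcal G=\mathcal G_f$;
- (R3) whenever all Taylor coefficients of $\Lambda_f(g)$ at $u$ of degree less than $sk$ vanish, we have $g\in\mathcal G_f$.

**Lemma 4.** *For each $f\in\mathcal F$, all but a fraction $(sk)^2\Delta/p$ of the points are regular.*

*Proof.* Condition (R1) fails on a fraction at most $\Delta/p$. Condition (R2) fails on a fraction at most $Ea/p\le cs\Delta/p$.

For (R3) we use a generalized Wronskian. Let $F_1,\dots,F_\nu$ be an $\mathbb F_p$-basis of the image of $\Lambda_f$, so that $\nu\le sk$. View each $F_j$ as a vector of $s$ polynomials $F_{j,l}$ over $\mathbb F_p$, of degree at most $\Delta$. Let $V_j$ be the $\mathbb F_p(U)$-span of the rows

$$(\partial^eF_{1,l},\dots,\partial^eF_{\nu,l}),\qquad |e|<j,\quad1\le l\le s.$$

If $V_j=V_{j+1}$, then $V_j$ contains the rows with $e=0$ and is closed under differentiation, so the sequence stops growing. Since $\Delta<p$, the rows of all orders, evaluated at zero, list all coefficients of the basis up to nonzero factors. The sequence therefore reaches dimension $\nu$, and it does so by step $\nu$.

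Hence some $\nu\times\nu$ minor of the rows with $|e|<sk$ is a nonzero polynomial of degree at most $sk\Delta$. Condition (R3) holds wherever this minor is nonzero. Finally, $1+cs+sk\le(sk)^2$. ∎

**Lemma 5.** *Fix $i$ and $u$, and write $f=\sum_{j<k}\gamma_j(X-\alpha)^j$. For $1\le j<k$, consider the part of degree $j$ in $z$ of $R_i\langle f\circ\phi\rangle(u+z)$, as a polynomial in the $\mathbb F_p$-coordinates of $\gamma_0,\dots,\gamma_{k-1}$. It does not involve $\gamma_{j+1},\dots,\gamma_{k-1}$, and it is affine in $\gamma_j$. If $j\ge2$, $(\nabla R_i)\langle\gamma_0\rangle\ne0$ and (i) holds at $u$, then this affine map is injective.*

*Proof.* The coefficient $\gamma_j$ multiplies $(\phi(u+z)-\alpha)^j$, whose part of lowest degree is $(\sum_bw_bz_b)^j$. For $|e|=j$, the coefficient of $z^e$ is therefore

$$\binom je L(\gamma_jw^e)+(\text{terms in }\gamma_0,\dots,\gamma_{j-1}),\qquad L(y)=\sum_{l<r}(\partial_lR_i)\langle\gamma_0\rangle\,y^{p^l}.$$

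The multinomial coefficient is nonzero because $j<p$. Under the stated assumptions, $L$ is a nonzero polynomial of degree less than $q$, and hence a nonzero linear map on $\mathbb F_q$. The elements $w^e$ include all $w_1^{j-2}w_bw_{b'}$, so they span $\mathbb F_q$. If $\gamma\neq0$, the elements $\gamma w^e$ also span $\mathbb F_q$, and $L$ cannot vanish on all of them. ∎

**Step 4: counting collisions.**

**Lemma 6.** *Fix $f\in\mathcal P$ and a level $i$. Consider the points $u$ for which some $\tilde f\in\mathcal F\setminus\{f\}$ has level $i$, has $u$ as a regular point, and satisfies $\tilde f(\alpha)=f(\alpha)$. These points form at most a fraction $(sk)^{2s+2}\Delta/p$ of $\mathbb F_p^c$.*

*Proof.* For each such $u$, choose one $\tilde f$ and write

$$\tilde f=f+\sum_{j=j_0}^{k-1}\gamma_j(X-\alpha)^j,\qquad\gamma_{j_0}\ne0,\quad j_0\ge1.$$

We assign a direction $b$ to $u$. If $j_0=1$, condition (ii) allows us to choose $b$ with

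$$\gamma_1w_b\notin\{g(\alpha):g\in\mathcal G_{\tilde f}\}.\tag{5}$$

If $j_0\ge2$, take $b=1$.

Fix $j_0$, $b$ and a line in $\mathbb F_p^c$ parallel to the $b$th axis. Let $u(v)$ be the point of the line whose $b$th coordinate is $v$. There are at most $kcp^{c-1}$ such choices. Since $kc\cdot k^s(sk)^{s+1}\le(sk)^{2s+2}$, it suffices to show that each choice accounts for at most

$$k^s(sk)^{s+1}\Delta\tag{6}$$

points.

*The equations.* Treat $v$ and the $\mathbb F_p$-coordinates of $\gamma_{j_0},\dots,\gamma_{k-1}$ as unknowns. Form

$$H=R_i\Big\langle f\big(\phi(u(v)+z)\big)+\sum_{j=j_0}^{k-1}\gamma_j\big(\phi(u(v)+z)-\phi(u(v))\big)^j\Big\rangle,$$

where $\sigma$ fixes $z$ and the unknowns. For each $|e|<sk$, split the coefficient of $z^e$ in $H$ into its $s$ coordinates. We call the resulting polynomials over $\mathbb F_p$ the *equations of order $|e|$*. Each point being counted gives a distinct common zero of all the equations, because $R_i\langle\tilde f\circ\phi\rangle=0$.

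Give $v$ weight one, and give each coordinate of $\gamma_j$ weight $j\Delta$. Every equation has degree at most $\Delta$ in $v$. Every occurrence of $\gamma_j$ comes with order at least $j$ in $z$. An equation of order $j$ therefore has weighted degree at most $(j+1)\Delta$.

*The Jacobian has full column rank at these zeros.* The Jacobian has entries in $\mathbb F_p$, so it suffices to consider a kernel vector $(\dot v,\dot\gamma)$ over $\mathbb F_p$. The corresponding first-order change of $\tilde f$ is

$$g=\sum_{j\ge j_0}\dot\gamma_j(X-\alpha)^j-\dot v\,w_b\sum_{j\ge j_0}j\gamma_j(X-\alpha)^{j-1}\in\mathcal P.$$

By the chain rule, the first-order change of $H$ is

$$\Lambda_{\tilde f}(g)(u+z)+\dot v\,\big(\partial_b(R_i\langle\tilde f\circ\phi\rangle)\big)(u+z).$$

The second term is zero, since $R_i\langle\tilde f\circ\phi\rangle$ is the zero polynomial. Hence (R3) gives $g\in\mathcal G_{\tilde f}$.

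If $j_0=1$, then $g(\alpha)=-\dot v\gamma_1w_b$, and (5) forces $\dot v=0$. Thus $g(\alpha)=0$, and (ii) gives $g=0$.

If $j_0\ge2$, then $g(\alpha)=0$ directly, so again $g=0$. Its coefficient of $(X-\alpha)^{j_0-1}$ is $-\dot v\,w_bj_0\gamma_{j_0}$, so $\dot v=0$.

In both cases $g=0$ and $\dot v=0$, which gives $\dot\gamma=0$.

*A square system.* Fix one of our zeros, and let $j_1=\max\{2,j_0\}$. By Lemma 5, for each $j_1\le j<k$ we can choose $s$ equations of order $j$ whose Jacobian with respect to $\gamma_j$ is invertible. Together these equations are block triangular in $\gamma_{j_1},\dots,\gamma_{k-1}$, so their differentials are independent. By full column rank, we can complete them with $\mu$ further equations to a square system with invertible Jacobian. Here $\mu=s+1$ if $j_0=1$, and $\mu=1$ otherwise.

This selection may depend on the zero. To remove the dependence, take $s$ linear combinations over $\mathbb K$ of the equations of order $j$, for each $j_1\le j<k$, and $\mu$ linear combinations of all the equations. At each zero, the Jacobian determinant is a nonzero polynomial in the coefficients of these combinations. We have finitely many zeros and $\mathbb K$ is infinite, so one choice makes all of them simple.

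*The count.* Replace each unknown of weight $\omega$ by $\xi+\zeta^\omega$, where $\zeta$ is a new variable and $\xi\in\mathbb K$ differs from the value of that unknown at each of our zeros. No weight is divisible by $p$. So each of our zeros lifts to $\prod\omega$ simple zeros, and the new degrees are at most the old weighted degrees. By Bézout's theorem, the number of our zeros is at most

$$\prod_{j=j_1}^{k-1}\Big(\frac{(j+1)\Delta}{j\Delta}\Big)^{s}\cdot\frac{(sk\Delta)^{\mu}}{\Delta^{\mu-1}}\le k^s(sk)^{s+1}\Delta.$$

This is (6). ∎

**Completing the proof.** Let $A\subseteq\mathcal P$ with $|A|\le K$. Apply Step 2 to the set $T$ of all values that members of $A$ take on $\Psi$. Then $A\subseteq\mathcal F$ by Lemma 3.

Suppose that $u$ is regular for both $f,\tilde f\in A$ and that $f(\alpha)=\tilde f(\alpha)$. Then the two polynomials have the same level. Indeed, if $f$ had the smaller level $i$, then $(\nabla R_i)\langle\tilde f(\alpha)\rangle$ would be zero, contradicting (R1) for $f$.

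For each $f\in A$, discard the pairs $(f,u)$ in which $u$ is not regular for $f$. Also discard those counted by Lemma 6 at the level of $f$. By Lemma 4, Lemma 6 and (3), at least $(1-\eta)n$ pairs remain for each $f$. By the preceding paragraph, the remaining pairs give distinct rows $(\phi(u),f(\phi(u)))$. Hence $|\Gamma(A)|\ge(1-\eta)n|A|$. ∎

### B. Proof of Theorem 2

The first two steps of Algorithm 1 carry out Step 2 of Appendix A. Suppose that $f$ has more than $\eta n$ positive tests. By Lemma 3, it lies in $\mathcal F$ and has some level $i$. By Lemma 4 and (3), it has a regular point $u$. When the algorithm tries this $i$ and $u$ with the correct $\gamma_0$ and $\gamma_1$, Lemma 5 shows that each later coefficient is uniquely determined. So $f$ is returned.

Each $R_i$ has at most $(D+1)^r\le q$ coefficients, and $R_0$ is found by Gaussian elimination. The third step makes at most $pnq^2$ trials. Each trial computes with power series in $c$ variables truncated below degree $k$, which have at most $k^c\le q$ terms. The total time is $q^{O(1)}$, with an absolute exponent.

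For the last claim, let $A$ consist of at most $K$ polynomials, each with at least $\rho n$ positive tests. Theorem 1 gives

$$(1-\eta)n|A|\le|\Gamma(A)|\le\ell n+(1-\rho)n|A|.$$

Thus $|A|\le\ell/(\rho-\eta)<K$. There cannot be $K$ such polynomials, so the bound applies to the set of all of them. ∎

### C. Proof of Theorem 3

For random defectives we need only a crude form of the covering estimate of [5].

**Lemma 7.** *Every Kautz–Singleton matrix with $nd\le q/2$ and $n\ge2k\log N$ has $P_e\le1/N$.*

*Proof.* A fixed item shares a test with at most $n(\lceil N/q\rceil-1)\le nN/q$ other items, and it shares fewer than $k$ tests with each. For it to be a false positive, at least $j=\lceil n/k\rceil$ of these items must be defective. Any $j$ given items are all defective with probability at most $(d/N)^j$. Hence $P_e\le N(nd/q)^j\le1/N$. ∎

Take $m=4+\lceil6/\epsilon\rceil$ and $k=\lceil\log N\rceil$. Let $p$ be a prime between $P$ and $2P$, where

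$$P=\max\big\{(4d)^{1/(s-4m)},\ (10(sk)^{7s}/\delta)^m\big\}.$$

Then $\eta\le\delta/10$ and $4d\le K\le d(\delta^{-1}\log N)^{O_\epsilon(1)}$. We also have $n=K^{2/(m-4)}\le K^\epsilon$ and $t=K^{1+6/(m-4)}\le K^{1+\epsilon}$, which give the size bounds. The prime, the field and any column can be computed in time $t^{O(1)}$. Theorem 1 gives the expansion.

For the first property, apply Theorem 2 with $\ell=|S|$ and $\rho=1$, and keep the covered columns among the first $N$. There are at most $|S|/(1-\eta)\le(1+\delta)|S|$ of them.

The second property follows from Lemma 7, since $nd/q\le1/n$ and $n\ge2k^2$.

For the third, we use the following theorem of Berinde, Gilbert, Indyk, Karloff and Strauss [13]. If $M$ is a $(2d,\eta)$-expander with $\eta<1/6$, then every $\ell_1$-minimizer $\hat x$ subject to $M\hat x=Mx$ satisfies

$$\|\hat x-x\|_1\le\frac{2(1-2\eta)}{1-6\eta}\,\|x-x'\|_1$$

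for all $d$-sparse $x'$. The factor is at most 4 when $\eta\le1/10$. ∎

### D. Proof of Theorem 4

Construct $\mathbb L=\mathbb F_{p^{sk}}=\mathbb F_p(\beta)$. An irreducible polynomial of degree $sk$ can be found deterministically in time polynomial in $p$ and $sk$ [30]. Linear algebra then gives a basis $\theta_1,\dots,\theta_s$ of the subfield $\mathbb F_q$.

By Moore's determinant, there are unique $x_1,\dots,x_s\in\mathbb L$ with

$$\sum_j\theta_j^{p^l}x_j=\beta^{p^l}\qquad(0\le l<s).$$

Write $x_j=\psi_j(\beta)$, where $\psi_j\in\mathbb F_p[U]$ has degree less than $sk$. Put $\psi=\sum_j\theta_j\psi_j$ and $\Psi=\psi(\mathbb F_p)$. By construction,

$$(\sigma^l\psi)(\beta)=\beta^{p^l}\qquad(0\le l<s).\tag{7}$$

Since $\psi(\beta)=\beta\notin\mathbb F_q$, the polynomial $\psi$ is not constant. Hence $p/(sk)\le n\le p$.

Let $Y$ have fewer than $h^s$ ones. By counting coefficients, there is a nonzero $R$ over $\mathbb F_q$ in $s$ variables, of degree less than $h$ in each, such that $R\langle y\rangle=0$ for every symbol $y$ of a positive test.

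If $f$ is covered, then $R\langle f\circ\psi\rangle$ vanishes on $\mathbb F_p$. Its degree is less than $h(sk)^2\le p$, so it is the zero polynomial. By (7),

$$\sigma^l(f\circ\psi)(\beta)=(\sigma^lf)(\beta^{p^l})=f(\beta)^{p^l}.$$

Evaluating $R\langle f\circ\psi\rangle$ at $\beta$ therefore shows that $f(\beta)$ is a root of

$$R^*(Z)=R(Z,Z^p,\dots,Z^{p^{s-1}}).$$

Because $h\le p$, this polynomial is nonzero and has degree less than $q$. The map $f\mapsto f(\beta)$ is a linear bijection from $\mathcal P$ to $\mathbb L$, since $\beta$ has degree $k$ over $\mathbb F_q$. So fewer than $q$ columns are covered.

Berlekamp's algorithm [31] finds the roots of $R^*$ in $\mathbb L$ in deterministic time polynomial in $\deg R^*$, $p$ and $sk$. We convert each root to a polynomial and check it against $Y$. ∎

### E. Proof of Theorem 5

Let $k=\lceil\log N\rceil+3$, and let $h\ge2k^4$ be an integer. Choose a prime $p$ with $hk^4\le p\le2hk^4\le h^2$. Let $s$ be the least integer with $h^s>pd$. Since $h^k\ge h^3N>pd$, we have $s\le k$, and hence $h\le p/(sk)^2$.

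Theorem 4 applies, and it provides the decoder because $d$ defectives produce at most $pd<h^s$ positive tests. Moreover, $nd/q<(h/p)^s\le1/2$ and $n\ge p/(sk)\ge2k^2$. Lemma 7 gives $P_e\le1/N$.

Put $\kappa=\log(2k^4)/\log h\le1$. Then $p\le h^{1+\kappa}$, and the minimality of $s$ gives $h^s\le h^3d$. Therefore

$$n\le h^2,\qquad t\le p^{s+1}\le h^2(h^3d)^{1+\kappa}\le h^8d^{1+\kappa}.$$

The choice $h=2k^4\cdot2^{\lceil\sqrt{\log d\,\log k}\rceil}$ gives the first bound. The choice $h=(2k^4)^{\lceil1/\epsilon\rceil}$ gives the second. ∎
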